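# Sharp bounds for time- versus event-triggered consensus under symmetric Lévy noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meister, Aurzada, Lifshits and Allgöwer showed that periodic control outperforms level-triggered control in large networks of single integrators driven by Brownian motion. We determine how far this comparison can move when the $N$ agents are driven by independent copies of a symmetric Lévy process and use a common threshold. Over all such processes and thresholds, the infimum of the squared coefficient of variation of the inter-event time is asymptotic to the Brownian value $\pi^2/(6\ln^2N)$. For finite-variance noise, fix $\beta\in(0,1)$ and let jumps larger than $\beta$ times the threshold carry at most a share $p<1$ of the variance. The infimum of the event- to time-triggered cost ratio at equal triggering rates is then $(1-p)(1+(\pi^2/6+o(1))/\ln^2N)$. For a fixed noise and a fixed triggering rate, periodic control wins in all large networks if the Lévy measure integrates $x^2\ln^2|x|$ at infinity. An example in which the winner changes infinitely often shows that the power of the logarithm cannot be lowered. For unimodal finite-variance noise, the cost ratio is at most $2$, and this is sharp.

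## 1. Introduction

For one integrator driven by Brownian motion, event-triggered control (ETC) with a level rule has one third of the cost of time-triggered control (TTC) at the same average rate [1]. Meister, Aurzada, Lifshits and Allgöwer [2] found that this advantage disappears in a consensus problem where any of $N$ agents can trigger a reset of the whole network. Beyond a critical number of agents, TTC is better. Their estimates give a cost ratio of $1+(\pi^2/6+o(1))/\ln^2N$.

Later work added network effects [3], compared norms in the triggering rule [4], and studied consistent schemes and the role of the controllers' information [5,6]. The dependence on the type of noise is left open in [2, Section 6]. Since the Brownian margin tends to zero, it is not clear that the conclusion survives a change of noise. Moreover, the proof in [2] needs the precise tail of the Brownian exit time, which has no general counterpart.

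The inter-event time in this problem is the minimum of $N$ exit times. Such minima have been studied for particular classes of processes. They have Gumbel limits for diffusions with suitable short-time asymptotics [7], and exponential limits for subordinate Brownian motions with jumps and a fixed target [8]. For searchers of finite speed, their variance can be exponentially small in $N$ [9]. We know of no earlier sharp bound that is uniform over all symmetric Lévy processes and thresholds.

Our main contribution is such a bound. Asymptotically, no symmetric Lévy process makes the inter-event time more regular than Brownian motion does, even if the process is chosen anew for each $N$ (Theorem 1). For finite-variance noise, this gives the best achievable cost ratio in terms of the variance carried by large jumps (Theorem 2). In particular, one critical network size serves all noises whose jumps are at most a fixed fraction $\beta<1$ of the threshold. We also find the largest possible loss for unimodal noise (Theorem 3), and the logarithmic moment needed to extend [2, Theorem 2] at a fixed triggering rate (Corollary 1 and Theorem 4).

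The main tool is a sharp inequality for the change of a passage probability when the time horizon is shortened. It resembles Hamilton's estimates for bounded solutions of the heat equation [10], but it assumes no density, scaling or moments.

Section 2 collects notation and cited results, and Section 3 states the problem. Section 4 proves the bounds, Section 5 gives the counterexample, and Section 6 concludes. The appendices prove the passage inequality.

## 2. Preliminaries

A *noise* is a real symmetric Lévy process $v$ with $v(0)=0$ that is not identically zero. We denote its Gaussian variance by $\sigma_0^2$ and its Lévy measure by $\nu$. It is *unimodal* if every $v(t)$ has a unimodal law. If $\sigma^2:=\sigma_0^2+\int x^2\,\nu(\mathrm dx)$ is finite, then
$$g(R):=\sigma^{-2}\int_{|x|>R}x^2\,\nu(\mathrm dx)$$
is the share of the variance carried by jumps larger than $R$.

Let $M(t):=\sup_{s\le t}v(s)$. By quasi-left-continuity, $\{M(t)\ge y\}$ agrees almost surely with the event that $v$ enters $[y,\infty)$ by time $t$. This event has positive probability for every $t>0$. We write $\mathbb V$ for the variance. Positive constants $c,C$ may change from line to line.

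We use the following known results.

**(P1)** (Zaitsev [11]; see [12, Theorem 3].) There is an absolute constant $C$ such that, for every symmetric law $\mu$ on $\mathbb R$ and all $n,k\in\mathbb N$, the distribution functions of $\mu^{*n}$ and $\mu^{*(n+2k)}$ differ by at most $Ck/n$.

**(P2)** ([13]; [14, Theorem 1] in this generality.) Let $\ell_1$ be uniform on $(0,t)$, let $\ell_2$ be uniform on $(0,t-\ell_1)$, and so on. Given these lengths, let the $\xi_j$ be independent with the laws of $v(\ell_j)$. Then $M(t)$ has the law of $\sum_j\xi_j^+$. The lengths are in size-biased order [15, Chapter 3]. Thus, given the unordered family of pairs $(\ell_j,\xi_j)$, the first pair is drawn from it with probability proportional to length.

**(P3)** (Gaussian integration by parts and the Mecke formula; see [16].) Let $X$ be centered and infinitely divisible, with Gaussian variance $\sigma_0^2$ and a Lévy measure $\tilde\nu$ on $[-a,a]$. For continuous, piecewise $C^1$ functions $f$ with polynomially bounded derivative,
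$$\mathbb E[Xf(X)]=\sigma_0^2\,\mathbb E[f'(X)]+\int x\,\mathbb E[f(X+x)-f(X)]\,\tilde\nu(\mathrm dx).$$
The right-hand side equals $\mathbb V[X]\,\mathbb E[f'(X+U)]$ for a random variable $U$ that is independent of $X$ and satisfies $|U|\le a$.

## 3. Problem formulation

### 3.1. Setup

We keep the model of [2] and change only the noise. The $N\ge2$ agents obey
$$\mathrm dx_i=u_i\,\mathrm dt+\mathrm dv_i,\qquad x_i(0)=0,$$
where the $v_i$ are independent copies of a noise $v$. They form a connected undirected graph with Laplacian $L$. At every event, an impulsive input resets all agents to a common value. Between events the input is zero. The cost is
$$J:=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E[x(s)^\top Lx(s)]\,\mathrm ds .$$
Whenever costs are discussed, we assume $\sigma^2<\infty$.

### 3.2. Triggering schemes

Under ETC, an event occurs as soon as some agent has moved by at least $\Delta>0$ since the last reset. The inter-event times are independent copies of
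$$T:=\min_{i\le N}\tau_i,\qquad \tau_i:=\inf\{t:|v_i(t)|\ge\Delta\}.$$
Under TTC, events are periodic with period $\mathbb E[T]$. We study the ratio $\rho:=J_{\rm ET}/J_{\rm TT}$, so TTC wins if $\rho>1$.

With $\tau$ the corresponding exit time of $v$, put
$$F(t):=\mathbb P(\tau\le t),\quad S:=1-F,\quad G(t):=\mathbb P(M(t)\ge\Delta),\quad m(t):=\mathbb E[v(t)^2;\tau>t].$$

**Lemma 1.** *On every connected graph,*
$$\rho=\frac{2}{\sigma^2\,\mathbb E[T]^2}\int_0^\infty m(t)S(t)^{N-1}\,\mathrm dt. \tag{1}$$

**Proof.** We follow [2, Lemmas 1 and 2]. By Lemma 2(b) below, $\mathbb E[T]<\infty$. By the renewal–reward theorem, $J_{\rm ET}$ is the expected cost of one cycle divided by $\mathbb E[T]$. Changing the sign of one $v_i$ preserves $T$, so the mixed terms have mean zero. The expected cycle cost is therefore $\operatorname{tr}(L)\int_0^\infty mS^{N-1}\,\mathrm dt$. In the same way, $J_{\rm TT}=\operatorname{tr}(L)\,\sigma^2\mathbb E[T]/2$. □

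## 4. Main results

### 4.1. Preliminaries

The following inequality takes the place of the Brownian tail formula.

**Proposition 1.** *For all $K\ge1$ and $\varepsilon\in(0,1)$ there is $\delta_0\in(0,1)$ with the following property. For every noise, all $t,\Delta>0$ and all $\delta\in(0,\delta_0]$ with $G(t)\ge e^{-K/\delta}$,*
$$G((1-\delta)t)\ge(1-\varepsilon)\,G(t)^{1+\delta}.$$

**Proof.** See Appendices A and B. □

**Lemma 2.** *The following hold for every noise and threshold.*

*(a) $G\le F$ and $2G(1-G)\le F\le2G$. Moreover, $F$ is continuous.*

*(b) $\mathbb P(T>js)\le e^{-jNF(s)/2}$ for $s>0$ and $j\in\mathbb N$. Furthermore, $\mathbb E[T^4]\le C\,\mathbb E[T]^4$ with an absolute constant $C$, and $F(s)\le2/N$ for $s\le\mathbb E[T]/2$.*

*(c) For $\alpha\in(0,1)$, with constants depending only on $\alpha$,*
$$q_\alpha(t):=\mathbb P\Big(\sup_{s\le t}|v(s)|\ge\alpha\Delta\Big)\le C\,F(t)^c .$$

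**Proof.** (a) By the strong Markov property, the probability of passing both $\Delta$ and $-\Delta$ by time $t$ is at most $2G(t)^2$. This gives the inequalities. Proposition 1 shows that $G$ is left-continuous, so $\mathbb P(\tau=t)\le2(G(t)-G(t-))=0$.

(b) From any point of $(-\Delta,\Delta)$, a move by $\Delta$ towards the nearer endpoint causes an exit. Hence
$$S(t+s)\le S(t)(1-G(s))\le S(t)(1-F(s)/2),$$
which gives the tail bound. For $s=2\mathbb E[T]$, we have $NF(s)\ge\mathbb P(T\le s)\ge1/2$, and the moment bound follows. For $s\le\mathbb E[T]/2$, summing the tail bound gives $2s\le s/(1-e^{-NF(s)/2})$, so $NF(s)\le2\ln2$.

(c) Apply Proposition 1 with $K=1$ and $\varepsilon=1/2$. If $u\ge1/\delta_0$ and $G(s)\ge e^{-u}$, then $G((1-1/u)s)\ge e^{-u-2}$. After $J$ such steps, the exponent is $u+2J$ and time has been multiplied by
$$\prod_{j=0}^{J-1}\Big(1-\frac1{u+2j}\Big)\le\Big(\frac u{u+2J}\Big)^{1/2}.$$
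Let $k=\lceil1/\alpha\rceil$. Start at time $kt$ with $u=\max\{1/\delta_0,-\ln G(kt)\}$, and stop once $u+2J\ge k^2u$. This yields $G(t)\ge c\,G(kt)^{k^2}$. Considering $k$ successive rises by $\alpha\Delta$ gives $G(kt)\ge(q_\alpha(t)/2)^k$. Since $G\le F$, the claim follows. □

### 4.2. Variability of the inter-event time

The first theorem requires no moment assumption on the noise.

**Theorem 1.** *As $N\to\infty$,*
$$\inf_{v,\Delta}\frac{\mathbb V[T]}{\mathbb E[T]^2}\sim\frac{\pi^2}{6\ln^2N},$$
*where the infimum is over all noises and thresholds. Brownian motion attains this value asymptotically.*

**Proof.** The Brownian value follows from [2, Lemma 5].

For the lower bound, choose any noise and threshold for each $N$, and rescale time so that $\mathbb E[T]=1$. It suffices to consider subsequences on which $\mathbb V[T]\ln^2N$ is bounded. Then $T\to1$ in probability.

For $u>0$, let $t_u$ be the first time at which $S^N=e^{-u}$. For fixed $u$, we have $t_u\to1$ and $F(t_u)\sim u/N$. Also, $T$ has the law of $t_E$, where $E$ is standard exponential.

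Fix $u<w$ and $0<s<\ln(w/u)$, and put $\delta=s/\ln N$. By Lemma 2(a), $G(t_w)\sim w/(2N)$, so $G(t_w)^\delta\to e^{-s}$. Proposition 1 with $K=s+1$ and Lemma 2(a) give
$$F((1-\delta)t_w)\ge(1-o(1))\,e^{-s}w/N>F(t_u)$$
for large $N$. Hence $t_u<(1-\delta)t_w$. Letting $s\uparrow\ln(w/u)$, we obtain
$$\liminf_{N\to\infty}\,(t_w-t_u)\ln N\ge\ln w-\ln u .$$
Let $E'$ be an independent copy of $E$. Then $\mathbb V[T]=\frac12\mathbb E[(t_E-t_{E'})^2]$, and Fatou's lemma gives
$$\liminf_{N\to\infty}\mathbb V[T]\ln^2N\ge\tfrac12\mathbb E[(\ln E-\ln E')^2]=\pi^2/6.\qquad\square$$

### 4.3. Lower bound on the cost ratio

The next lemma separates two effects. ETC loses through the variability of $T$, and it gains by removing large jumps at once.

**Lemma 3.** *Let $\beta\in(0,1)$. For every finite-variance noise and every threshold,*
$$(1-g(\beta\Delta))(1-CN^{-c})\frac{\mathbb E[T^2]}{\mathbb E[T]^2}\le\rho\le(1-g(2\Delta))\frac{\mathbb E[T^2]}{\mathbb E[T]^2},$$
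*where $c,C$ depend only on $\beta$.*

**Proof.** Rescale space so that $\sigma^2=1$. Let $Y$ be $v$ with all jumps of modulus greater than $R$ removed. Its variance per unit time is $\gamma=1-g(R)$. A superscript $Y$ marks quantities defined from $Y$. The event $\Omega_t$ that no jump is removed in $[0,t]$ is independent of $Y$. Optional stopping gives
$$m^Y(t)=\gamma\,\mathbb E[t\wedge\tau^Y]-\mathbb E[Y(\tau^Y)^2;\tau^Y\le t]. \tag{2}$$

For the upper bound, take $R=2\Delta$, so that $\{\tau>t\}=\Omega_t\cap\{\tau^Y>t\}$. If $\gamma t\le\Delta^2$, then (2) and $Y(\tau^Y)^2\ge\Delta^2$ give $m^Y(t)\le\gamma tS^Y(t)$. If $\gamma t>\Delta^2$, the same bound follows from $m^Y\le\Delta^2S^Y$. Hence
$$m(t)\le(1-g(2\Delta))\,t\,S(t). \tag{3}$$
Inserting this into (1) proves the upper bound.

For the lower bound, take $R=\beta\Delta$ and $\alpha=\frac12\min\{\beta,1-\beta\}$. Write $q=q_\alpha(t)$ and $q^Y=q^Y_\alpha(t)$. A removed jump forces $\sup_{s\le t}|v(s)|\ge\alpha\Delta$. Therefore
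$$\mathbb P(\Omega_t^c)\le q,\qquad q^Y\le q. \tag{4}$$
When $|Y|$ first reaches or exceeds $\alpha\Delta$, it is at most $(1-\alpha)\Delta$. The strong Markov property, used as in Hoffmann-Jørgensen's inequality [17], and Kolmogorov's inequality give
$$F^Y(t)\le(q^Y)^2,\qquad q^Y\le\gamma t/(\alpha\Delta)^2. \tag{5}$$
Since $|Y(\tau^Y)|\le2\Delta$, (2) yields $m^Y(t)\ge\gamma t(1-q-4q/\alpha^2)$. Together with $m\ge\mathbb P(\Omega_t)m^Y$, this gives
$$m(t)\ge(1-g(\beta\Delta))\,t\,\big(1-6q_\alpha(t)/\alpha^2\big). \tag{6}$$

Choose $t_*$ with $F(t_*)=N^{-1/2}$. By Lemma 2(c), the last factor in (6) is at least $1-CN^{-c}$ for $t\le t_*$. By the Cauchy–Schwarz inequality and Lemma 2(b),
$$2\int_0^{t_*}tS(t)^N\,\mathrm dt\ge\mathbb E[T^2]-\mathbb E[T^2;T>t_*]\ge\big(1-Ce^{-\sqrt N/2}\big)\mathbb E[T^2].$$
Now (1) gives the lower bound. □

**Theorem 2.** *Fix $\beta\in(0,1)$. As $N\to\infty$, uniformly in $p\in[0,1)$,*
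$$\inf\{\rho:\ g(\beta\Delta)\le p\}=(1-p)\Big(1+\frac{\pi^2/6+o(1)}{\ln^2N}\Big),$$
*where the infimum is over finite-variance noises and thresholds. For $p=0$, Brownian motion attains this expansion.*

**Proof.** Theorem 1 and Lemma 3 give the lower bound and the Brownian expansion.

For $p>0$, take a Brownian motion of variance $1-p$ and add jumps $\pm a$ at total rate $p/a^2$, where $a>2\Delta$. Then $g(\beta\Delta)=g(2\Delta)=p$. The time $T$ is the minimum of the Brownian inter-event time and an independent exponential time of rate $Np/a^2$. As $a\to\infty$ with $N$ fixed, its first two moments tend to the Brownian ones. The upper bound in Lemma 3 completes the proof. □

**Remark 1.** The theorem fails for $\beta=1$. Compound Poisson noise with jumps $\pm\Delta$ has $g(\Delta)=0$ and $J_{\rm ET}=0$.

**Corollary 1.** *(a) For every $\beta\in(0,1)$ there is $N_0(\beta)$ such that $\rho>1$ for all $N\ge N_0(\beta)$, all finite-variance noises and all thresholds with $g(\beta\Delta)\le1/\ln^2N$.*

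*(b) Fix a noise with*
$$\int_{|x|>1}x^2\ln^2|x|\,\nu(\mathrm dx)<\infty, \tag{7}$$
*and thresholds $\Delta_N$ with $\inf_N\mathbb E[T]>0$. Then $\liminf_N(\rho-1)\ln^2N\ge\pi^2/6$. In particular, TTC wins for all large $N$.*

**Proof.** Part (a) follows from Theorem 2 because $\pi^2/6>1$.

For (b), let $s=\frac12\inf_N\mathbb E[T]$. By (4) with $\beta=1/2$ and Lemma 2(b),(c),
$$1-e^{-s\,\nu(|x|>\Delta_N/2)}\le q_{1/4}(s)\le CN^{-c}.$$
Thus $\nu(|x|>\Delta_N/2)=O(N^{-c})$. With $R=N^{c/4}$,
$$\sigma^2g(\Delta_N/2)\le R^2\,\nu(|x|>\Delta_N/2)+\frac1{\ln^2R}\int_{|x|>R}x^2\ln^2|x|\,\nu(\mathrm dx)=o\Big(\frac1{\ln^2N}\Big).$$
Theorem 2 now gives the claim. □

### 4.4. Upper bound on the cost ratio

For Brownian noise, the relative loss of ETC vanishes as $N\to\infty$. An arbitrarily weak jump component can instead nearly double the cost. For subordinate Brownian motions, the exponential limit of $T$ behind part (b) below is due to Lawley [8].

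**Theorem 3.** *Let the noise have finite variance.*

*(a) If it is unimodal, then $\rho\le2$ for all $N$ and $\Delta$. The constant $2$ is best possible.*

*(b) If the noise and $\Delta$ are fixed, $\nu(|x|>\Delta)>0$ and $\nu(\{\Delta\})=0$, then $\rho\to2(1-g(\Delta))$ as $N\to\infty$.*

**Proof.** We begin with (b). Let $\sigma^2=1$ and $\lambda=\nu(|x|>\Delta)$. As $t\downarrow0$, the measures $t^{-1}\mathbb P(v(t)\in\cdot)$ converge vaguely to $\nu$ away from zero [18, Corollary 8.9]. We have
$$F(t)\ge\mathbb P(|v(t)|>\Delta),\qquad m(t)\le t-\mathbb E[v(t)^2;|v(t)|>\Delta].$$
Hence $\liminf F(t)/t\ge\lambda$ and $\limsup m(t)/t\le1-g(\Delta)$.

Conversely, (5) gives $F(t)\le t\,\nu(|x|>\beta\Delta)+O(t^2)$, and (6) gives $\liminf m(t)/t\ge1-g(\beta\Delta)$. Letting $\beta\uparrow1$ shows that $F(t)/t\to\lambda$ and $m(t)/t\to1-g(\Delta)$.

Substitute $t=s/(N\lambda)$. By (3) and Lemma 2(b), dominated convergence applies and yields
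$$N\lambda\,\mathbb E[T]\to1,\qquad(N\lambda)^2\int_0^\infty mS^{N-1}\,\mathrm dt\to1-g(\Delta).$$
With (1), this proves (b).

For (a), recall that a symmetric unimodal law is a mixture of centered uniform laws and a point mass at zero. Convolution with it therefore preserves the class of nonnegative even functions that are nonincreasing on $[0,\infty)$. So does multiplication by the indicator of $[-\Delta',\Delta']$. It follows that the probability that $x+v$ lies in this interval at all points of a finite time grid is largest for $x=0$.

Refining the grid and letting $\Delta'\uparrow\Delta$ shows that the survival probability is largest from the origin. Thus $S(t+s)\le S(t)S(s)$, and
$$\tfrac12\mathbb E[T^2]=\int_0^\infty\!\!\int_0^\infty S(t+s)^N\,\mathrm dt\,\mathrm ds\le\mathbb E[T]^2 .$$
Lemma 3 gives $\rho\le2$.

For sharpness, add centered Gaussian jumps at a small rate to a Brownian motion. This noise is unimodal, and $g(\Delta)$ tends to zero with the rate. Now apply (b). □

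**Remark 2.** In the setting of Theorem 3(b), ETC wins in all large networks if jumps above the threshold carry more than half of the variance. It loses in all large networks if they carry less than half.

## 5. An example without a critical number of agents

Finite variance alone does not suffice in Corollary 1(b), and the power of the logarithm in (7) is optimal.

**Theorem 4.** *There are a symmetric compound Poisson noise with*
$$\int_{|x|>1}x^2(\ln|x|)^r\,\nu(\mathrm dx)<\infty\quad\text{for all }r\in[0,2),$$
*and thresholds $\Delta_N$ with $\mathbb E[T]=1$ for all $N\ge2$, such that $\rho<1$ for infinitely many $N$ and $\rho>1$ for infinitely many $N$.*

**Proof.** *Construction.* Put $n_0=2$ and $n_j=\lceil\exp\exp(n_{j-1}^4)\rceil$. Component $j$ of the noise has jump rate $\lambda_j$ and jumps uniform on $[-a_j,a_j]$. Here $\lambda_0=a_0=1$ and, for $j\ge1$,
$$\lambda_j=n_j^{-2},\qquad a_j=\frac{n_j(\ln\ln n_j)^2}{\ln n_j}\le n_j.$$
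The total rate lies in $[1,2]$. Component $j\ge1$ has variance
$$w_j=\frac{(\ln\ln n_j)^4}{3\ln^2n_j}.$$
The moment condition holds because $\sum_jw_j(\ln n_j)^r<\infty$ for $r<2$.

The jump law has a density, so $\mathbb E[T]$ is continuous in $\Delta$ by dominated convergence. Its limit is at most $1/N$ as $\Delta\downarrow0$, and infinite as $\Delta\to\infty$. We can therefore choose $\Delta_N$ with $\mathbb E[T]=1$.

*Size of the threshold.* Let $l=\lceil2\Delta_N\rceil$. Consider the event that exactly $l$ jumps occur by time $1/2$, all from component $0$ and all in $[1/2,1]$. It forces an exit, so Lemma 2(b) gives $e^{-1}(8l)^{-l}\le F(1/2)\le2/N$. Markov's and Kolmogorov's inequalities give $1/2\le NF(2)\le2N\sigma^2/\Delta_N^2$. Thus, for large $N$,
$$\frac{\ln N}{3\ln\ln N}\le\Delta_N\le2\sigma\sqrt N. \tag{8}$$

*Sizes at which TTC wins.* Let $N=\lceil\exp(n_j^2)\rceil$ with $j$ large. By (8), $\Delta_N\ge2n_j$. Hence $g(\Delta_N/2)\le\sigma^{-2}\sum_{i>j}w_i\le1/\ln^2N$, and Corollary 1(a) gives $\rho>1$.

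*Sizes at which ETC wins.* Let $N=n_j$ with $j$ large. By (8), $2\Delta_N\le a_j/2$, so $g(2\Delta_N)\ge7w_j/(8\sigma^2)$. By Lemma 3, it suffices to prove $\mathbb V[T]=o(w_j)$.

Let $Y$ be the sum of components $0,\dots,j-1$, and let $\Lambda\le2$ be its rate. Then $|F(t)-F^Y(t)|\le2t/N^2$. To exit, $Y$ needs at least
$$k:=\frac{\Delta_N}{n_{j-1}}\ge\frac{\ln N}{3(\ln\ln N)^{5/4}}$$
jumps. So $e^{\Lambda t}F^Y(t)$ is a power series with nonnegative coefficients and no terms of degree below $k$. Consequently, $t^{-k}e^{2t}F^Y(t)$ is nondecreasing.

Since $F^Y(2)\ge1/(4N)$ and $k$ is large, there is $t_0\le3$ with $F^Y(t_0)=1/N$. For $x\in[0,1]$, the same monotonicity gives
$$\mathbb P(T\le(1-x)t_0)\le e^6(1-x)^k+6/N,$$
$$\mathbb P(T>(1+x)t_0)\le\exp\big(12/N-e^{-6}(1+x)^k\big)\le Ce^{-kx/2}.$$
The Cauchy–Schwarz inequality and Lemma 2(b) also give $\mathbb E[T^2;T>2t_0]\le Ce^{-k/4}$. Integrating the two tail bounds, we obtain
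$$\mathbb V[T]\le\mathbb E[(T-t_0)^2]\le C(k^{-2}+N^{-1})=O\Big(\frac{(\ln\ln N)^{5/2}}{\ln^2N}\Big)=o(w_j).\qquad\square$$

## 6. Conclusion

Among symmetric Lévy noises whose jumps are at most a fixed fraction $\beta<1$ of the threshold, the Brownian setting of [2] is asymptotically the most favorable one for level triggering. The disadvantage found there therefore holds throughout this class, beyond a common network size. Larger jumps can reverse it, and at a fixed rate they can do so infinitely often.

We have not computed $N_0(\beta)$. Asymmetric noise and the best upper bound without unimodality remain open.

## Appendix A. The inequality at a fixed time

**Lemma 4.** *For all $K\ge1$ and $\varepsilon\in(0,1)$ there is $\delta_0\in(0,1)$ such that, for every noise, $t>0$, $y\in\mathbb R$ and $\delta\in(0,\delta_0]$ with $P:=\mathbb P(v(t)\ge y)\ge e^{-K/\delta}$,*
$$\mathbb P(v((1-\delta)t)\ge y)\ge(1-\varepsilon)P^{1+\delta}.$$

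**Proof.** Rescale time so that $t=1$. All asymptotic notation refers to $\delta\to0$ and is uniform in everything except $K$.

We first treat a symmetric Lévy process $Y$ with jumps bounded by $a\ge0$. Write $H_r(z)=\mathbb P(Y(r)\ge z)$ and $H=H_1$. We claim that the conditions
$$H(z)\ge e^{-2K/\delta},\qquad H(z-4a)\le\delta^{-1/4}H(z) \tag{A.1}$$
imply
$$H_{1-\delta}(z)\ge(1-o(1))\,H(z)^{1+\delta}. \tag{A.2}$$
This is trivial for $Y\equiv0$. Steps 1–3 prove it otherwise.

*Step 1: exponential tilting.* Let
$$\psi(\theta)=\ln\mathbb E[e^{\theta Y(1)}]=\tfrac12\sigma_0^2\theta^2+\int(\cosh\theta x-1)\,\nu_Y(\mathrm dx).$$
The function $\psi'(\theta)-1/\theta$ maps $(0,\infty)$ onto $\mathbb R$. Choose $\theta>0$ with $\psi'(\theta)=z-2a+1/\theta$, and abbreviate $\psi=\psi(\theta)$.

The inequality $u\sinh u\ge2(\cosh u-1)$ gives $\theta\psi'(\theta)\ge2\psi$, with equality for Brownian motion. This is the source of the sharp constant. Chernoff's bound now gives $H(z)\le e^{\psi-\theta z}\le e^{1-\psi}$, so
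$$\psi\le1-\ln H(z)=O(1/\delta). \tag{A.3}$$

Let $\mathbb P_\theta$ have density $e^{\theta Y(1)-\psi}$ with respect to $\mathbb P$. Put $\varphi(x)=e^{-\theta(x-z)}\mathbb 1_{x\ge z}$ and, for $r\le1$,
$$R(r):=\mathbb E_\theta[\varphi(Y(r))]=e^{\theta z-r\psi}H_r(z).$$
By (A.3), the claim (A.2) follows once we show $R(1-\delta)\ge(1-o(1))R(1)$.

*Step 2: a lower bound on $R(1)$.* Under $\mathbb P_\theta$, the variable $X=Y(1)-\psi'(\theta)$ is centered with variance $s^2=\psi''(\theta)$. Put $w=a+1/\theta$. For $|x|\le a$,
$$x^2\cosh\theta x\le(2/\theta^2+a^2)(\cosh\theta x-1),$$
and hence $s^2\le2w^2\psi$.

Applying (P3) to $f(x)=x|x|$ gives $\mathbb E_\theta|X|^3\le2s^2(s+a)$. Next apply (P3) to $f(x)=\max\{-w,\min\{x,w\}\}$, and then use Jensen's inequality with the weight $X^2/s^2$:
$$\mathbb P_\theta(|X|\le w+a)\ge\mathbb E_\theta\Big[\frac{X^2}{s^2}\,\frac w{w+|X|}\Big]\ge\frac w{w+2(s+a)}\ge\frac1{3+2\sqrt{2\psi}}\ge c\,\delta^{1/2}.$$
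The event on the left is $\{z-4a\le Y(1)\le z+2/\theta\}$. Therefore $H(z-4a)\ge c\,\delta^{1/2}e^{\psi-\theta z-2}$, and (A.1) gives
$$R(1)\ge c\,\delta^{3/4}. \tag{A.4}$$

*Step 3: comparison of the two times.* Let $h=2\lceil1/\delta\rceil$, $b=\delta/h$ and $n=\lfloor1/b\rfloor\sim2\delta^{-2}$. The intervals $[0,1]$ and $[0,1-\delta]$ consist of $n$ and $n-h$ blocks of length $b$, respectively, together with remainders of equal length.

Let $\mu$ be the law of $Y(b)$ under $\mathbb P$. The tilted block law $e^{\theta x-b\psi}\mu(\mathrm dx)$ dominates the symmetric measure $e^{-\theta|x|-b\psi}\mu(\mathrm dx)$, whose mass we call $1-p$. The tilted law is thus a mixture $(1-p)\mu_0+p\mu_1$ with $\mu_0$ symmetric. By Jensen's inequality and $\theta^2\psi''(0)\le2\psi$,
$$p\le-\ln(1-p)\le b\psi+\theta\,\mathbb E|Y(b)|\le b\psi+\sqrt{2b\psi}=O(\delta^{1/2}).$$

Let $\mu_2$ be the tilted law of the remainder, and put
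$$\Phi(j,l)=\int\varphi\,\mathrm d(\mu_1^{*j}*\mu_0^{*l}*\mu_2)\in[0,1].$$
With $B_n$ denoting a binomial variable with parameters $n,p$,
$$R(1)=\sum_j\mathbb P(B_n=j)\,\Phi(j,n-j),\qquad R(1-\delta)=\sum_j\mathbb P(B_{n-h}=j)\,\Phi(j,n-h-j).$$

Set $j_0=(n-h)p+\delta^{-9/10}=O(\delta^{-3/2})$. Since $hp=O(\delta^{-1/2})$ and $np=O(\delta^{-3/2})$, Bernstein's inequality gives
$$\mathbb P(B_n>j_0)\le\exp(-c\,\delta^{-3/10})=O(\delta).$$
For $j\le j_0$,
$$\frac{\mathbb P(B_{n-h}=j)}{\mathbb P(B_n=j)}=\prod_{i=0}^{h-1}\frac{1-j/(n-i)}{1-p}\ge\Big(1-\frac{\delta^{-9/10}}{(n-h)(1-p)}\Big)^h=1-O(\delta^{1/10}).$$
The number $h$ is even, and $\varphi$ has total variation $2$. So (P1) gives, for $j\le j_0$,
$$|\Phi(j,n-j)-\Phi(j,n-h-j)|=O(h/n)=O(\delta).$$
These three estimates yield $R(1-\delta)\ge(1-o(1))(R(1)-O(\delta))$. By (A.4), the term $O(\delta)$ is negligible. This proves (A.2).

*Step 4: general noise.* Put $\lambda=\delta^{-19/20}$. Write $v=Y+W$ with independent symmetric parts, where $W$ is compound Poisson, the jumps of $Y$ have modulus at most $a$, and those of $W$ have modulus at least $a$. If $\nu(\mathbb R)>\lambda$, choose $a>0$ so that $W$ has rate exactly $\lambda$, splitting atoms at $\pm a$ if necessary. Otherwise take $a=0$ and put all jumps into $W$.

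Let $\Pi$ be the number of jumps of $W$ in $[0,1]$, and let $Z=y-W(1)$. Then $P=\mathbb E[H(Z)]$. Put $\kappa=\delta^{-1}/\sqrt{\ln(1/\delta)}$ and
$$D=\{\Pi\le\kappa\}\cap\{H(Z)\ge\delta P\}\cap\{H(Z-4a)\le\delta^{-1/4}H(Z)\}.$$
We show that $\mathbb E[H(Z);D^c]=o(P)$. The first condition fails with probability at most $(e\lambda/\kappa)^\kappa=o(e^{-K/\delta})$. Failure of the second contributes at most $\delta P$.

The third condition can fail only if $a>0$. Let $W_j$ be the sum of the first $j$ jumps of $W$. The next four jumps are all positive with probability $1/16$, so
$$\mathbb E[H(y-W_j-4a)]\le16\,\mathbb E[H(y-W_{j+4})].$$
For $j\le\kappa$ and small $\delta$,
$$\mathbb P(\Pi=j)\le\Big(\frac{\kappa+4}\lambda\Big)^4\mathbb P(\Pi=j+4)\le\delta^{-1/5}\,\mathbb P(\Pi=j+4).$$
On $\{\Pi\le\kappa\}$, failure of the third condition therefore contributes at most
$$\delta^{1/4}\,\mathbb E[H(Z-4a);\Pi\le\kappa]\le16\,\delta^{1/20}P .$$

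Finally, the probability of $j$ jumps in $[0,1-\delta]$ is at least $(1-\delta)^j\,\mathbb P(\Pi=j)$, and $(1-\delta)^\kappa=1-o(1)$. On $D$, the point $Z$ satisfies (A.1). Hence
$$\mathbb P(v(1-\delta)\ge y)\ge(1-o(1))\,\mathbb E[H_{1-\delta}(Z);D]\ge(1-o(1))(\delta P)^\delta\,\mathbb E[H(Z);D].$$
The right-hand side is $(1-o(1))P^{1+\delta}$. □

## Appendix B. Proof of Proposition 1

Take $t=1$ and write $G=G(1)$. Fix $\eta\in(0,1/8]$ and let $\delta<\eta$. Terms $o(1)$ refer to $\delta\to0$ and depend only on $K$ and $\eta$.

In the representation (P2), put
$$Z=\sum_{j\ge2}\xi_j^+,\qquad A=\{\xi_1^++Z\ge\Delta\},\qquad\mathbb Q=\mathbb P(\,\cdot\mid A).$$
Then $\mathbb P(A)=G$. Define
$$\bar H_u(z)=\mathbb P(v(u)^+\ge z),\qquad I_j=-\ln\bar H_{\ell_j}(\xi_j^+).$$
Given the lengths, the $I_j$ are independent and satisfy $\mathbb P(I_j\ge x)\le e^{-x}$. Let $D=\{\ell_1\ge\eta,\ I_1\le2K/\delta\}$.

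*Shortening the first piece.* Given $\ell_1=u$, the variables $\xi_1$ and $Z$ are independent, with the laws of $v(u)$ and $M(1-u)$. Apply (P2) on $[0,1-\delta]$ and write its first length as $u-\delta$. The remainder again has length $1-u$. Therefore
$$G(1-\delta)=\frac{\mathbb E[\bar H_{\ell_1-\delta}(\Delta-Z);\ell_1>\delta]}{1-\delta}\ge G\;\mathbb E_{\mathbb Q}\Big[\frac{\bar H_{\ell_1-\delta}(\Delta-Z)}{\bar H_{\ell_1}(\Delta-Z)};D\Big],$$
where we used $\mathbb P(A\mid\ell_1,Z)=\bar H_{\ell_1}(\Delta-Z)$.

On $A$, the denominator is at least $e^{-I_1}$. If $Z\ge\Delta$, the quotient is $1$. Otherwise, on $D$, Lemma 4 applies with $\delta/\ell_1$ and $2K/\eta$ in place of $\delta$ and $K$. Thus
$$G(1-\delta)\ge(1-o(1))\,G\;\mathbb E_{\mathbb Q}\big[e^{-\delta I_1/\ell_1};D\big]. \tag{B.1}$$

*The event $D$ is likely.* With $M'$ an independent copy of $M$,
$$\mathbb P(A\mid\ell_1=u)\le\mathbb P(M'(1-u)\ge\Delta)+\mathbb P(v(u)+M'(1-u)\ge\Delta)\le2G.$$
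Hence $\mathbb Q(\ell_1<\eta)\le2\eta$. Also, $\mathbb Q(I_1>2K/\delta)\le e^{-2K/\delta}/G\le e^{-K/\delta}$. So $\mathbb Q(D)\ge1-3\eta$ for small $\delta$.

*The mean exponent.* The event $A$ does not depend on the order of the pieces. The size-biasing property in (P2) therefore gives
$$\mathbb E_{\mathbb Q}[I_1/\ell_1;\ \ell_1\ge\eta]=\mathbb E_{\mathbb Q}[\Sigma],\qquad\Sigma:=\sum_{j:\,\ell_j\ge\eta}I_j .$$
The sum has at most $1/\eta$ terms, so $\mathbb E[e^{(1-\eta)\Sigma}]\le\eta^{-1/\eta}$. By Jensen's inequality,
$$(1-\eta)\,\mathbb E_{\mathbb Q}[\Sigma]\le\ln\mathbb E_{\mathbb Q}[e^{(1-\eta)\Sigma}]\le\ln(1/G)+\eta^{-1}\ln(1/\eta).$$
We have $\delta\ln(1/G)\le K$ and $((1-\eta)(1-3\eta))^{-1}\le1+8\eta$. A second application of Jensen's inequality yields
$$\mathbb E_{\mathbb Q}\big[e^{-\delta I_1/\ell_1};D\big]\ge\mathbb Q(D)\exp\Big(-\frac{\delta\,\mathbb E_{\mathbb Q}[\Sigma]}{\mathbb Q(D)}\Big)\ge(1-o(1))(1-3\eta)\,e^{-8K\eta}\,G^\delta .$$
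Insert this into (B.1). Choosing first $\eta$ and then $\delta_0$ small enough proves the proposition. □

## References

[1] K.J. Åström, B.M. Bernhardsson, Comparison of Riemann and Lebesgue sampling for first order stochastic systems, IEEE Conference on Decision and Control, 2002.

[2] D. Meister, F. Aurzada, M.A. Lifshits, F. Allgöwer, Time- versus event-triggered consensus of a single-integrator multi-agent system, Nonlinear Anal. Hybrid Syst. (2024) 101494, arXiv:2303.11097.

[3] D. Meister, F. Dürr, F. Allgöwer, Shared network effects in time- versus event-triggered consensus of a single-integrator multi-agent system, arXiv:2211.08156.

[4] D. Meister, F. Allgöwer, Performance implications of different $p$-norms in level-triggered sampling, arXiv:2309.03804.

[5] D.J. Antunes, D. Meister, T. Namerikawa, F. Allgöwer, W.P.M.H. Heemels, Consistent event-triggered consensus on complete graphs, IEEE Conference on Decision and Control, 2023.

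[6] D. Meister, D.J. Antunes, F. Allgöwer, How improving performance may imply losing consistency in event-triggered consensus, preprint, 2024.

[7] S.D. Lawley, Distribution of extreme first passage times of diffusion, arXiv:1910.12170.

[8] S.D. Lawley, Extreme statistics of superdiffusive Lévy flights and every other Lévy subordinate Brownian motion, arXiv:2103.07851.

[9] D.S. Grebenkov, R. Metzler, G. Oshanin, Fastest first-passage time for multiple searchers with finite speed, arXiv:2602.15627.

[10] R.S. Hamilton, A matrix Harnack estimate for the heat equation, Comm. Anal. Geom. 1 (1993).

[11] A.Yu. Zaitsev, Estimates for the closeness of successive convolutions of multidimensional symmetric distributions, Probab. Theory Related Fields 79 (1988) 175–200.

[12] F. Götze, A.Yu. Zaitsev, Estimates for the closeness of convolutions of probability distributions on convex polyhedra, arXiv:1812.07473.

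[13] J. Pitman, G. Uribe Bravo, The convex minorant of a Lévy process, Ann. Probab. 40 (2012).

[14] J. González Cázares, A. Mijatović, Convex minorants and the fluctuation theory of Lévy processes, arXiv:2105.15060.

[15] J. Pitman, Combinatorial Stochastic Processes, Springer, 2006.

[16] B. Arras, C. Houdré, On Stein's Method for Infinitely Divisible Laws with Finite First Moment, Springer, 2019.

[17] J. Hoffmann-Jørgensen, Sums of independent Banach space valued random variables, Studia Math. 52 (1974).

[18] K. Sato, Lévy Processes and Infinitely Divisible Distributions, Cambridge University Press, 1999.
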